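\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}

\title{The limits of higher-order rref-pruning\\ in canonical polyadic decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
Rref-pruning of order $k$, introduced by Yang for exact tensor decomposition, is a necessary condition for a tensor to have rank at most $R$. It inspects only $k$ slices at a time. For a concise $n_0\times n_1\times n_2$ tensor with $n_0\ge n_1\ge n_2$, order 1 is also sufficient when $R=n_0$. Yang showed that order 2 is not sufficient when $R=n_0+1$, and asked about order 3.

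We show that no fixed order is sufficient. Over every field and for every $k\ge26$, we construct a concise tensor with $n_0=O(k)$, $n_2=k+1$ and rank $n_0+2$ that passes orders $1,\dots,k$ along all axes at $R=n_0+1$. Over large enough fields, a second family passes the same tests with rank $n_0+\Omega(n_0/k)$, the largest error possible up to a constant factor. Over a fixed finite field we lose a factor $O(\log^2 n_0)$ in this error.

We also prove a matching positive result: over every field, passing any order $k\ge10(3R-n_0-n_1-n_2)$ along the longest axis implies rank at most $R$. In particular, order 30 suffices for concise $n\times n\times n$ tensors at $R=n+1$.

\section{Introduction}
Let $T\in\F^{n_0\times n_1\times n_2}$ be a tensor over a field $\F$. A \textit{canonical polyadic decomposition} (CPD) writes $T$ as a sum of terms $x_0\otimes x_1\otimes x_2$, and $\rk(T)$ is the least possible number of terms. The tensor is \textit{concise} if its slices along each axis are linearly independent. Gaussian elimination makes any tensor concise without changing its rank. In this introduction all tensors are concise and $n_0\ge n_1\ge n_2$, so that $\rk(T)\ge n_0$.

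Yang's exact CPD search \cite{thesis} puts the axis-0 factor matrix of a hypothetical $R$-term CPD in reduced row echelon form (rref). After this change of basis, each slice uses one private term and $R-n_0$ shared terms. Any $k$ slices therefore form a tensor of rank at most $R-n_0+k$. The basis is not known in advance, which leads to the following basis-free test.

\begin{definition}[{\cite[Lemma 5]{thesis}}]
\label{def:prune}
Let $1\le k\le n_d$. A concise tensor $T$ \emph{passes order $k$ along axis $d$ at threshold $R$} if the exterior power $\Lambda^k\F^{n_d}$ is spanned by
\[
\{M_{0,:}\wedge\dots\wedge M_{k-1,:}\ :\ M\in\F^{k\times n_d},\ \rk(M\times_dT)\le R-n_d+k\}.
\]
\end{definition}

(In \cite{thesis} the space to be spanned is written as the full tensor power. Wedge products are alternating, so the exterior power is the reading under which the lemma holds.)

Every tensor of rank at most $R$ passes every order. The question is when the converse holds. It holds trivially for $k=n_d$, where the test is the original problem. It also holds for $k=1$ and $R=n_0$. Yang tried to extend the latter fact to $R=n_0+1$, found a $3\times3\times3$ counterexample to order 2 over $\F_2$, and left the next case open, expecting a counterexample there too.

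\begin{problem}[{\cite[Problem 1]{thesis}}]
\label{prob:yang}
Can a tensor of shape $n_0\times n_1\times n_2$ and rank greater than $n_0+1$ pass orders $1,2,3$ along all axes at threshold $n_0+1$?
\end{problem}

Our main result answers this positively, with 3 replaced by any order.

\begin{theorem}
\label{thm:order}
Over every field and for every $k\ge26$, there is a concise tensor with $n_0\ge n_1\ge n_2=k+1$ and $n_0=O(k)$ that has rank $n_0+2$, but passes orders $1,\dots,k$ along all axes at threshold $n_0+1$.
\end{theorem}

Taking $k=26$ solves Problem \ref{prob:yang} with a $345\times75\times27$ tensor. The range of orders cannot be extended, since order $k+1$ along axis 2 is the original problem.

We next ask how wrong the test can be. A tensor that passes order $k$ along axis 0 at threshold $n_0+1$ has rank at most $n_0+\ceil{n_0/k}$ (Lemma \ref{lem:greedy}). This simple bound is close to the truth.

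\begin{theorem}
\label{thm:gap}
Let $k,g\ge1$, and suppose $\F$ has an extension of degree $s$ with at least $4kg$ elements. There is a concise tensor over $\F$ with $n_0\ge n_1\ge n_2>k$ and $n_0=O(s^2kg)$ that has rank greater than $n_0+g$, but passes orders $1,\dots,k$ along all axes at threshold $n_0+1$.
\end{theorem}

If $|\F|\ge4kg$ we can take $s=1$, and the rank is $n_0+\Omega(n_0/k)$. Over any finite field, including $\F_2$, it is $n_0+\Omega(n_0/(k\log^2n_0))$.

The tensors in both theorems have unequal side lengths. Our last result shows that for large $k$ this is unavoidable.

\begin{theorem}
\label{thm:exact}
Let $T$ be a concise tensor over any field, let $R\ge n_0\ge n_1\ge n_2$, and put $\Delta:=3R-n_0-n_1-n_2$. If $T$ passes some order $k\ge\min(n_0,10\Delta)$ along axis 0 at threshold $R$, then $\rk(T)\le R$.
\end{theorem}

The tensors of Theorem \ref{thm:order} have $\Delta=O(k)$. Hence the worst-case order at which rref-pruning becomes exact is $\Theta(\Delta)$. This remains true if $R=n_0+1$ and all three axes are tested.

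We prove Theorems \ref{thm:order} and \ref{thm:gap} in Section \ref{sec:counter}, and Theorem \ref{thm:exact} in Section \ref{sec:exact}. No computer search is used.

\section{Previous work}
The only earlier counterexample of this kind that we know of is Yang's order-2 example \cite[Example 5]{thesis}. We draw on the following lines of work.

\begin{itemize}
\item Exact search: the algorithm behind Definition \ref{def:prune} is developed in \cite{faster,thesis}. Later computations of maximum rank over $\F_2$ appear in \cite{maxrank}.

\item Rank-1 slices: Hopcroft and Kerr \cite{hk} showed that linearly independent rank-1 slices can be eliminated at a cost of exactly one each. This is a lossless case of the substitution method (see \cite{aft}). H{\aa}stad \cite{hastad}, Derksen \cite{derksen} and Shitov \cite{shitov-hard} use such slices to represent unknowns in reductions, and we use them in the same way.

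\item Interpolation: the proof of Lemma \ref{lem:interp} ends with the annihilating-polynomial argument familiar from list decoding \cite{sudan}.

\item Uniqueness: Kruskal \cite{kruskal} proved that a CPD with sufficiently independent factors is minimal and unique. Lovitz and Petrov \cite{lp} generalized this with their splitting theorem. We use that theorem, and their method of splitting the difference of two CPDs into components.

\item Additivity: rank is not additive under direct sums \cite{shitov-sum}, but it is when one summand is concise and its rank exceeds a side length by at most 2 \cite{bpr}. The main step towards Theorem \ref{thm:exact} is an additivity statement of a different kind (Lemma \ref{lem:relative}).
\end{itemize}

\subsection{Notation}
\begin{itemize}
\item Indices start at 0, and $[r]:=\{0,\dots,r-1\}$. Implied constants are absolute.
\item $M\times_dT$ is the result of applying the matrix $M$ to axis $d$ of $T$.
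\item An element of $X\otimes Y$ is viewed as a matrix whose columns lie in $X$ and whose rows lie in $Y$.
\item A \textit{cover} of a matrix space $L$ is a space that contains $L$ and is spanned by rank-1 matrices. The least dimension of a cover is $\rk(L)$, and a cover of this dimension is \textit{optimal}. We use the standard fact that $\rk(T)=\rk(L)$ when $L$ is the span of the slices of $T$ along any one axis.
\item The \textit{excess} of $L$ is $\exc(L):=\rk(L)-\dim L$.
\item $L$ \textit{passes $(k,e)$} if $\Lambda^kL$ is spanned by the lines $\Lambda^kH$ with $H\subseteq L$, $\dim H=k$ and $\exc(H)\le e$. Here $1\le k\le\dim L$. Definition \ref{def:prune} says that the span of the axis-$d$ slices passes $(k,R-n_d)$.
\end{itemize}

\section{Counterexamples}
\label{sec:counter}
A space has excess at most 1 if it becomes spanned by rank-1 matrices after at most one matrix is added. In both of our constructions, the added matrix encodes an assignment to some unknowns, and certain slices impose constraints on that assignment. Any $k$ constraints can be satisfied together, but the whole system cannot.

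\subsection{Preliminaries}
Part (b) of the first lemma is the observation of Hopcroft and Kerr.

\begin{lemma}
\label{lem:basic}
(a) $\exc(H+H')\le\exc(H)+\exc(H')$.

(b) If $U\subseteq L$ is spanned by rank-1 matrices, then $L=U\oplus H$ for some $H$ with $\exc(H)=\exc(L)$.
\end{lemma}
\begin{proof}
(a) If $V,V'$ cover $H,H'$, then $V+V'$ covers $H+H'$. The quotient $(V+V')/(H+H')$ is spanned by the images of $V/H$ and $V'/H'$.

(b) Let $V$ be an optimal cover of $L$. Extend a basis of $U$ by rank-1 matrices to get $V=U\oplus V'$. Then $H:=L\cap V'$ is a complement of $U$ in $L$, and $V'$ covers it. So $\exc(H)\le\exc(L)$, and (a) gives the reverse inequality.
\end{proof}

For $k\le\dim L$, a \textit{$(k,e)$-basis} of $L$ is a basis in which any $k$ elements lie in a subspace of $L$ of excess at most $e$. That subspace may have dimension much larger than $k$.

\begin{lemma}
\label{lem:pass}
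If $L$ has a $(k,e)$-basis, then $L$ passes $(j,e)$ for all $1\le j\le k$.
\end{lemma}
\begin{proof}
Suppose $\exc(H)\le e$. Write a basis of $H$ in terms of a rank-1 basis of an optimal cover, and row reduce. Each new basis element uses its own pivot and the non-pivot matrices, of which there are at most $e$. So any $j$ of these elements span a space of excess at most $e$, and their wedge products span $\Lambda^jH$. By hypothesis, the spaces $\Lambda^jH$ with $H\subseteq L$ and $\exc(H)\le e$ span $\Lambda^jL$.
\end{proof}

\begin{lemma}
\label{lem:greedy}
Suppose $L$ passes $(k,e)$, and let $C$ be a subspace of the dual $L^*$. Then some $H\subseteq L$ satisfies $H^\perp\cap C=0$ and $\exc(H)\le e\ceil{\dim C/k}$. In particular, $\exc(L)\le e\ceil{\dim L/k}$.
\end{lemma}
\begin{proof}
Start with $H=0$. While $C':=H^\perp\cap C$ is nonzero, choose $k$ independent functionals on $L$, of which $\min(k,\dim C')$ lie in $C'$. Their determinant is a nonzero functional on $\Lambda^kL$. Hence they remain independent on some $k$-dimensional $H'$ with $\exc(H')\le e$. Replacing $H$ with $H+H'$ lowers $\dim C'$ by at least $\min(k,\dim C')$ and raises $\exc(H)$ by at most $e$. For the last claim, take $C=L^*$.
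\end{proof}

The next two lemmas deal with the other axes. Let $T$ be concise, let $L\subseteq X\otimes Y$ be the span of its axis-0 slices, and fix an optimal cover $V$. Call $x\in X$ \textit{heavy} if $\dim(V\cap(x\otimes Y))\ge2$. Heavy vectors in $Y$ are defined symmetrically.

\begin{lemma}
\label{lem:heavy}
Suppose $\rk(T)=R+b$ with $b\ge1$, and $X$ contains $(k+1)b$ independent heavy vectors. Then $T$ passes orders $1,\dots,k$ along the $X$ axis at threshold $R$. The same holds for $Y$.
\end{lemma}
\begin{proof}
Split the heavy vectors into $k+1$ groups of size $b$, and extend them to a basis of $X$. This basis indexes the slices along the $X$ axis. Deleting the slices of one group amounts to taking the quotient of $X$ by that group. The image of $V$ is still spanned by rank-1 matrices, and has dimension at most $(R+b)-2b$. So the remaining $\dim X-b$ slices span a space of excess at most $R-\dim X$. Any $k$ slices avoid some group, and Lemma \ref{lem:pass} applies.
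\end{proof}

For $\ell,\ell'\ge1$, the \textit{$(\ell,\ell')$-padding} $L^+$ of $L$ consists of the block-diagonal matrices whose three blocks lie in $L$, $\F^{\ell\times2}$ and $\F^{2\times\ell'}$. Padding preserves conciseness.

\begin{lemma}
\label{lem:pad}
We have $\exc(L^+)=\exc(L)$, and the padding of an optimal cover is an optimal cover. If $L$ has a $(k,e)$-basis, then so does $L^+$.
\end{lemma}
\begin{proof}
The padding of a cover of $L$ covers $L^+$. Conversely, restricting a cover of $L^+$ to the first block gives a cover of $L$, and lowers the dimension by at least $2\ell+2\ell'$. This proves the first two claims. For the last, add the matrix units of the new blocks to the basis and to each subspace of excess at most $e$.
\end{proof}

For the padded cover, the $\ell$ row labels of the second block and the $\ell'$ column labels of the third block are heavy. If $\ell'\ge2$, so are the two row labels of the third block. Vectors that were heavy before padding remain heavy.

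\subsection{Passing every order below the shortest side}
The unknowns here are two nonzero vectors in $\F^r$. There is one constraint for each cell $(i,j)\in[r]^2$: coordinate $i$ of the first vector or coordinate $j$ of the second must vanish. Any $r^2-1$ of these constraints can be met, but not all $r^2$. We encode them with only $O(r^2)$ slices.

Fix $r\ge3$. Let $X=\F^{4r}$ have basis $u_i,u'_i,h_i,h'_i$ for $i\in[r]$; these label the rows. Label the columns by $f_{ij},c_i,c'_j$ for $i,j\in[r]$. Let $Y$ be the space of row vectors whose $f$-coordinates, $c$-coordinates and $c'$-coordinates have the same sum. Thus $\dim Y=r^2+2r-2$. Put
\[
x_{ij}:=u_i+u'_j+h_i,\qquad x'_{ij}:=u_i+u'_j+h'_j.
\]
Let $W$ be the space of matrices $M\in X\otimes Y$ such that, for all $i,j$:
\begin{itemize}
\item column $f_{ij}$ lies in $\spn(x_{ij},x'_{ij})$;
\item the entries at $(h_i,c_i)$ and $(h'_j,c'_j)$ are zero.
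\end{itemize}
Let $\phi(M)\in Y$ be the sum of rows $u_0,\dots,u_{r-1}$ of $M$, and let $a_{ij}(M)$ be its $f_{ij}$-coordinate. Define
\[
L:=\{M\in W:\ \text{all $c$- and $c'$-coordinates of $\phi(M)$ vanish}\},\qquad U:=\{M\in W:\ \phi(M)=0\}.
\]
Since $\phi(M)\in Y$, we have $\sum_{i,j}a_{ij}=0$ on $L$. The common kernel of the $a_{ij}$ in $L$ is $U$.

\begin{lemma}
\label{lem:grid}
(a) $U$ is spanned by rank-1 matrices and has dimension $9r^2-12r+2$.

(b) Any $r^2-1$ of the functionals $a_{ij}$ are independent on $L$. Hence $\dim L=\dim U+r^2-1$.

(c) For each cell $(p,q)$, the hyperplane $L\cap\ker a_{pq}$ has excess at most 1.
\end{lemma}
\begin{proof}
(a) For $M\in U$, column $f_{ij}$ is a multiple of $h_i-h'_j$. It can be cleared with the matrix
\[
(h_i-h'_j)\otimes(f_{ij}+c_p+c'_q)\in U,\qquad\text{for any } p\ne i,\ q\ne j.
\]
Once all $r^2$ of these columns are clear, every row lies in the subspace $Y_0\subseteq Y$ where the $f$-coordinates vanish. We have $\dim Y_0=2r-2$. The matrices of $U$ with all rows in $Y_0$ form the direct sum of the spaces
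\[
(u_i-u_0)\otimes Y_0\ \ (i\ne0),\qquad u'_i\otimes Y_0,\qquad h_i\otimes\{y\in Y_0:y_{c_i}=0\},\qquad h'_i\otimes\{y\in Y_0:y_{c'_i}=0\}.
\]
So $\dim U=r^2+(2r-1)(2r-2)+2r(2r-3)$, as claimed.

(b) Fix $(p,q)$. For each cell $(i,j)\ne(p,q)$, define the rank-1 matrix
\[
Z^{pq}_{ij}:=\begin{cases}x_{ij}\otimes(f_{ij}+c_p+c'_q)&\text{if }i\ne p,\\ x'_{ij}\otimes(f_{ij}+c_p+c'_q)&\text{if }i=p.\end{cases}
\]
It lies in $W$, and $\phi(Z^{pq}_{ij})=f_{ij}+c_p+c'_q$. Thus $Z^{pq}_{ij}-Z^{pq}_{i'j'}$ lies in $L$ and is mapped by $\phi$ to $f_{ij}-f_{i'j'}$. Given two cells, we can take $(p,q)$ to be any third cell. So $(a_{ij})_{i,j}$ maps $L$ onto the arrays with sum zero.

(c) If $M\in L$ and $a_{pq}(M)=0$, then $M-\sum_{(i,j)\ne(p,q)}a_{ij}(M)Z^{pq}_{ij}$ lies in $U$. The hyperplane is therefore covered by
\[
V_{pq}:=U+\spn\{Z^{pq}_{ij}:(i,j)\ne(p,q)\},
\]
which has dimension at most $\dim U+r^2-1=\dim L$.
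\end{proof}

\begin{lemma}
\label{lem:gridrank}
$\exc(L)=2$, and $V_{00}+V_{11}$ is an optimal cover of $L$.
\end{lemma}
\begin{proof}
Two distinct hyperplanes sum to $L$. By the proof of Lemma \ref{lem:basic}(a), $V_{00}+V_{11}$ is a cover of dimension at most $\dim L+2$.

Suppose $\exc(L)\le1$. By Lemma \ref{lem:basic}(b), $L=U\oplus H$ with $\rk(H)\le r^2$. Any $r^2-1$ of the $a_{ij}$ are still independent on $H$. For each column label $\gamma$, let $D_\gamma:H\to X$ send a matrix to its column $\gamma$. These maps are the slices of $H$ along the column axis, so their span has a cover of dimension at most $r^2$.

Restricted to the $u$- and $u'$-rows, $D_{f_{ij}}$ equals $a_{ij}\otimes(u_i+u'_j)$. We claim that a combination of these restrictions with at least two nonzero coefficients has rank at least 2. If some coefficient is zero, the $a_{ij}$ involved are independent, and the vectors $u_i+u'_j$ are pairwise independent. If no coefficient is zero, Sylvester's rank inequality gives rank at least $(r^2-1)+(2r-1)-r^2\ge2$.

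It follows that the $r^2$ maps $D_{f_{ij}}$ are independent, so their span is the cover. This span thus contains every $D_\gamma$ and is spanned by rank-1 maps. By the claim, a rank-1 map in it is a multiple of a single $D_{f_{ij}}$. Hence every $D_{f_{ij}}$ has rank 1:
\[
D_{f_{ij}}=a_{ij}\otimes\xi_{ij},\qquad \xi_{ij}=u_i+u'_j+\lambda_{ij}h_i+(1-\lambda_{ij})h'_j,
\]
for some scalars $\lambda_{ij}$. Expanding the other $D_\gamma$ in this basis gives
\[
M=\sum_{i,j}a_{ij}(M)\,\xi_{ij}\otimes(f_{ij}+t_{ij})\qquad\text{for all }M\in H,
\]
where the fixed vectors $t_{ij}$ are supported on the $c$- and $c'$-coordinates.

We now read off the constraints. Since $H\subseteq L$, we have $\sum_{i,j}a_{ij}(M)t_{ij}=0$ for all $M\in H$. So all $t_{ij}$ equal one vector $t$. Row $u_i$ of $M$ is $\sum_ja_{ij}(M)(f_{ij}+t)$ and lies in $Y$, so $f_{ij}+t\in Y$. The $c$-coordinates of $t$ therefore sum to 1, as do its $c'$-coordinates. Choose $p,q$ with $t_{c_p}\ne0$ and $t_{c'_q}\ne0$. The zero entries at $(h_p,c_p)$ and $(h'_q,c'_q)$ give
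\[
\sum_j\lambda_{pj}a_{pj}=0,\qquad \sum_i(1-\lambda_{iq})a_{iq}=0\qquad\text{on }H.
\]
By independence, $\lambda_{pq}=0$ and $\lambda_{pq}=1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Let $r=\ceil{\sqrt{k+2}}$, $\ell=k-1-4r$ and $\ell'=k+1$. Then $\ell\ge1$: for $r=6$ this holds because $k\ge26$, and for $r\ge7$ because $k\ge r^2-2r\ge5r$.

The rows of the matrices in the proof of Lemma \ref{lem:grid}(a) span $Y$. Their columns span the hyperplane of $X$ where the $u$-coordinates sum to zero, and any matrix in $L\setminus U$ has a column outside that hyperplane. So $L$ defines a concise tensor. Let $T$ be a tensor whose axis-0 slices are a basis of the $(\ell,\ell')$-padding of $L$. Take the $Y$ axis as axis 1 and the $X$ axis as axis 2. Then
\[
n_0=10r^2-12r+1+2\ell+2\ell',\qquad n_1=r^2+2r+\ell',\qquad n_2=4r+\ell+2=k+1.
\]
These satisfy $n_0=O(k)$, $n_0\ge2n_1$ and $n_1\ge n_2$. By Lemmas \ref{lem:pad} and \ref{lem:gridrank}, $\rk(T)=n_0+2$.

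\textit{Axis 0.} Extend a basis of $U$ by matrices dual to the $r^2-1$ functionals $a_{ij}$ with $(i,j)\ne(0,0)$. Since $k\le r^2-2$, any $k$ of these basis elements lie in some $\ker a_{pq}$. This is a $(k,1)$-basis, so Lemmas \ref{lem:pad} and \ref{lem:pass} apply.

\textit{Axis 1.} The padding supplies $\ell'=k+1$ independent heavy vectors. Apply Lemma \ref{lem:heavy} with $b=1$.

\textit{Axis 2.} Use the cover $V_{00}+V_{11}$. It contains $U$, so the $4r-1$ vectors $u_i-u_0$ ($i\ne0$), $u'_i$, $h_i$, $h'_i$ are heavy. It contains $Z^{00}_{22}$ and $Z^{11}_{22}$, so $x_{22}$ is heavy. These vectors form a basis of $X$. The padding supplies $\ell+2$ more, for a total of $k+1$, and Lemma \ref{lem:heavy} applies again.
\end{proof}

\begin{remark}
Over a finite field, with no variables assigned, these tensors also pass the other two rejection tests of \cite{thesis} along all axes at $R=n_0+1$.

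Lask-pruning requires the average rank of $v\times_dT$ to be at most $R(1-1/|\F|)$. Every such rank is at most $n_1\le R/2$.

Frequency-pruning requires, for each $j\le n_d$, at least $|\F|^j$ vectors $v$ with $\rk(v\times_dT)\le R-n_d+j$. This is trivial for $j=n_d$. For $j<n_d$, each axis has a hyperplane of excess at most $R-n_d$, and the proof of Lemma \ref{lem:pass} finds a suitable $j$-dimensional subspace inside it.
\end{remark}

\subsection{Making the error large}
For Theorem \ref{thm:gap}, the unknown is a vector of polynomials of degree less than $k$, and each constraint prescribes its value at one point. One such vector meets any $k$ constraints. We will show that many are needed to meet all of them.

Put $G=4g$ and $m=kG$, and let $\K$ be the given extension of $\F$. Choose distinct $z_0,\dots,z_{m-1}\in\K$. Let $w_0,\dots,w_{m-1}\in\K^G$ list each standard basis vector exactly $k$ times. Let $P$ and $P'$ be the spaces of $\K^G$-valued polynomials in $z$ of degree less than $k$ and less than $k-1$, respectively. Define the $\F$-spaces
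\[
X:=\F\oplus\F\oplus\K,\qquad Y:=\F^m\oplus P\oplus P'.
\]
Tensor products are over $\F$. Write $f_i$ for the standard basis of $\F^m$, and put
\[
x_*:=(1,0,0),\qquad x_i:=(1,1,z_i),\qquad M_i:=x_i\otimes(f_i,w_i,0)-x_*\otimes(0,w_i,0).
\]
Let $U$ be the span of the matrices
\[
x_*\otimes(0,0,u)\quad\text{and}\quad(x_i-x_*)\otimes(0,(z-z_i)u,u),\qquad u\in P',\ i\in[m],
\]
all of which have rank at most 1. Let $L:=U+\spn\{M_i:i\in[m]\}$.

The $f$-columns vanish on $U$, and the only nonzero $f$-column of $M_i$ is $x_i$, in position $f_i$. So the $M_i$ are independent modulo $U$. Also $\dim L\le m+(s+2)\cdot2sm=O(s^2kg)$.

\begin{lemma}
\label{lem:interp}
$L$ has a $(k,1)$-basis, and $g<\exc(L)\le G$.
\end{lemma}
\begin{proof}
Let $S\subseteq[m]$ have size $k$. Choose $p\in P$ with $p(z_i)=w_i$ for all $i\in S$, and put $u_i=(p-w_i)/(z-z_i)\in P'$. For $i\in S$,
\[
x_i\otimes(f_i,p,u_i)-x_*\otimes(0,p,0)-M_i=(x_i-x_*)\otimes(0,(z-z_i)u_i,u_i)+x_*\otimes(0,0,u_i)\in U.
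\]
So $U+\spn\{M_i:i\in S\}$ is covered by $U$ and $k+1$ further rank-1 matrices, and has excess at most 1. Hence a basis of $U$ together with the $M_i$ is a $(k,1)$-basis. Splitting $[m]$ into $G$ sets of size $k$ gives $\exc(L)\le G$.

For the lower bound, define an $\F$-linear map $\Phi:X\otimes Y\to P$ by
\[
\Phi\big((\sigma,\alpha,\beta)\otimes(v,p,u)\big):=\alpha\Big(p-zu-\sum_iv_iw_i\Big)+\beta u.
\]
It vanishes on each generator of $L$.

Let $e=\exc(L)$, and take $H$ from Lemma \ref{lem:basic}(b). Then $\rk(H)=m+e$, and $H$ has a basis $N_i\in M_i+U$. The rows of the matrices in $H$ span a space $Y_H$ of dimension at most $m+e$. The first row of $N_i$ has the form $y_i=(f_i,0,\tilde u_i)$ for some $\tilde u_i\in P'$. So $Y_H$ projects onto $\F^m$, and the kernel $E$ of this projection has dimension at most $e$.

The matrix $N_i-x_i\otimes y_i$ has its rows in $Y_H$, and its $f$-columns vanish. It therefore lies in $X\otimes E$. Applying $\Phi$ gives
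\begin{equation}
\label{eq:interp}
w_i+(z-z_i)\tilde u_i\in P_E:=\spn_\K\{p-zu,\ u\ :\ (0,p,u)\in E\},\qquad \dim_\K P_E\le2e.
\end{equation}

Suppose $e\le g$. We look for $\gamma\in P$ whose dot product with every element of $P_E$ is the zero polynomial. This imposes at most $2e(2k-1)<kG$ homogeneous $\K$-linear equations on $kG$ unknowns, so there is a solution $\gamma\ne0$. Evaluating \eqref{eq:interp} at $z_i$ gives $\gamma(z_i)\cdot w_i=0$ for all $i$. Each component of $\gamma$ then has $k$ distinct roots and degree less than $k$. Thus $\gamma=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Replace $X$ and $Y$ with the spans of the columns and rows of the matrices in $L$, which makes the tensor concise. Both spans have dimension at most $\rk(L)\le\dim L+G$. Now pad with $\ell=\ell'=(k+1)G$. The result has $n_0=\dim L+4\ell=O(s^2kg)$. Its other two sides exceed $k$ and are at most $\dim L+G+\ell+2\le n_0$; we order them so that $n_1\ge n_2$.

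By Lemmas \ref{lem:pad} and \ref{lem:interp}, its rank is $(n_0+1)+b$ with $g\le b<G$. It passes along axis 0 by Lemma \ref{lem:pass}. Each other axis has at least $(k+1)b$ independent heavy vectors, so it passes there by Lemma \ref{lem:heavy}.
\end{proof}

\section{Exactness}
\label{sec:exact}
In this section we view tensors as elements of $X_0\otimes X_1\otimes X_2$. For a subspace $N\subseteq X_0$, let $T/N$ be the image of $T$ in $(X_0/N)\otimes X_1\otimes X_2$. Passing to such a quotient can lower the rank by much more than $\dim N$. This is where both rref-pruning and the substitution method lose information. We show that the loss can be avoided by protecting a small subspace.

\begin{theorem}
\label{thm:sub}
Let $T$ be a concise tensor over any field. There is a subspace $C\subseteq X_0$ with
\[
\dim C\le5\,(3\rk(T)-n_0-n_1-n_2)
\]
such that $\rk(T/N)\ge\rk(T)-\dim N$ whenever $N\cap C=0$.
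\end{theorem}

\subsection{Preliminaries}
We use two published theorems. The first holds over every field.

\begin{theorem}[Splitting theorem \cite{lp}]
\label{thm:split}
Let $E$ be a finite multiset of at least two nonzero rank-1 tensors whose axis-$d$ factors span a space of dimension $m_d$. If $\dim\spn(E)\le\sum_d(m_d-1)$, then $E$ can be partitioned into two nonempty parts whose spans intersect trivially.
\end{theorem}

\begin{theorem}[Matroid union, Edmonds and Nash-Williams; see {\cite[Chapter 42]{schrijver}}]
\label{thm:union}
Consider finitely many matroids on a finite set $E$, with rank functions $r_d$. The largest size of a union of independent sets, one from each matroid, is $\min_{Q\subseteq E}\big(|E\setminus Q|+\sum_dr_d(Q)\big)$.
\end{theorem}

For a list of terms $x_{0,i}\otimes x_{1,i}\otimes x_{2,i}$ and a set $S$ of indices, define the \textit{nullities}
\[
\nu_d(S):=|S|-\dim\spn\{x_{d,i}:i\in S\},\qquad \nu(S):=\nu_0(S)+\nu_1(S)+\nu_2(S).
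\]
They are monotone in $S$, and superadditive on disjoint sets.

\begin{lemma}
\label{lem:kruskal}
Suppose $\sum_{i\in S}x_{0,i}\otimes x_{1,i}\otimes x_{2,i}$ has rank $\rho$, and every $x_{0,i}$ is nonzero. Then some $B\subseteq S$ satisfies
\[
|B|\le\nu(B)\qquad\text{and}\qquad|S|-\rho\le\nu_1(B)+\nu_2(B).
\]
\end{lemma}
\begin{proof}
Call the given terms old, and call the negatives of the terms of a minimal CPD new. The nonzero old terms and the new terms sum to zero. Split this multiset repeatedly into parts whose spans intersect trivially, until no part splits further. Every part still sums to zero.

Consider a part with $\alpha$ old and $\beta$ new terms, where $\beta<\alpha$. Its span has dimension at most $\alpha+\beta-1\le2\alpha-2$. By Theorem \ref{thm:split}, this dimension is at least $m_0+m_1+m_2-2$. So $m_0+m_1+m_2\le2\alpha$, and the old terms of the part have total nullity at least $\alpha$.

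Let $B$ consist of the old terms in all such parts, together with the old terms that are zero. A zero term has total nullity at least 1, so superadditivity gives $|B|\le\nu(B)$.

Let $T_B$ be the sum of the terms in $B$. Its rank is at most the number of new terms in the chosen parts. All other parts have $\beta\ge\alpha$, so $|S|-\rho\le|B|-\rk(T_B)$. Over an infinite extension of $\F$, contract axis 0 of $T_B$ with a functional that is nonzero on every $x_{0,i}$. By Sylvester's inequality, the resulting matrix has rank at least $|B|-\nu_1(B)-\nu_2(B)$. This is also a lower bound on $\rk(T_B)$.
\end{proof}

\subsection{Lossless substitution}
The next lemma adds nearly independent terms to an arbitrary tensor $T_0$. Given any CPD of the sum, we will project back onto $T_0$ so that about two terms vanish for each term that was added. The matroid union theorem decides along which axis each term should vanish.

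\begin{lemma}
\label{lem:relative}
Let $C_d\subseteq X_d$ be subspaces, let $T_0\in C_0\otimes C_1\otimes C_2$, and let
\[
T=T_0+\sum_{i\in I}x_{0,i}\otimes x_{1,i}\otimes x_{2,i}.
\]
Write $\mu_d(S)$ for the nullity of $(x_{d,i})_{i\in S}$ in $X_d/C_d$, and suppose
\begin{equation}
\label{eq:sparse}
\mu_0(S)+\mu_1(S)+\mu_2(S)\le|S|/5\qquad\text{for all }S\subseteq I.
\end{equation}
Then there is a subspace $C\subseteq X_0$ with $\dim C\le\dim C_0+5\mu_0(I)$ such that
\[
\rk(T/N)\ge\rk(T_0)+|I|-\dim N\qquad\text{whenever }N\cap C=0.
\]
\end{lemma}
\begin{proof}
\textit{Step 1: choosing $C$.} Consider the matroid on $I$ represented by the $x_{0,i}$ in $X_0/C_0$. Its dual has rank function $r^*(Q)=\mu_0(I)-\mu_0(I\setminus Q)$. By \eqref{eq:sparse}, $|I\setminus Q|+5r^*(Q)\ge5\mu_0(I)$ for all $Q$. Theorem \ref{thm:union} therefore gives five disjoint bases $J_0,\dots,J_4$ of the dual. Each $J_l$ has size $\mu_0(I)$, and $\mu_0(I\setminus J_l)=0$. Let $J$ be their union, and put
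\[
C:=C_0+\spn\{x_{0,i}:i\in J\}.
\]

Fix $N$ with $N\cap C=0$. Put $u=\dim N$ and $Z=\{i\in I:x_{0,i}\in N+C_0\}$. If $i\in Z\cap J$, then $x_{0,i}\in(N+C_0)\cap C=C_0$, contradicting \eqref{eq:sparse} for $S=\{i\}$. So $Z\cap J=\emptyset$. It follows that $\mu_0(S\cup Z)\le|S\cap J_l|$ for every $l$. Averaging over $l$ gives
\begin{equation}
\label{eq:Z}
\mu_0(S\cup Z)\le|S|/5\qquad\text{for all }S\subseteq I.
\end{equation}

\textit{Step 2: reduction to a matroid inequality.} Take a minimal CPD of $T/N$, and call its terms new. Let $E$ be the disjoint union of $I$ and the set of new terms. For $Q\subseteq E$, let $r_d(Q)$ be the dimension spanned by the axis-$d$ factors of $Q$. This dimension is taken in $X_0/(N+C_0)$ for $d=0$, and in $X_d/C_d$ for $d=1,2$. We claim that
\begin{equation}
\label{eq:goal}
|E\setminus Q|+r_0(Q)+r_1(Q)+r_2(Q)\ge2|I|-u\qquad\text{for all }Q\subseteq E.
\end{equation}

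Assume this for now. Theorem \ref{thm:union} gives disjoint sets $E_0,E_1,E_2$ of total size at least $2|I|-u$, with $r_d(E_d)=|E_d|$. Identify $C_0$ with its isomorphic image in $X_0/N$. On each axis $d$, choose a linear map that fixes $C_d$ pointwise and kills the axis-$d$ factors of $E_d$.

Modulo $N$, the tensor $T_0$ is the sum of the new terms minus the terms of $I$. Applying the three maps to this identity fixes $T_0$ and kills at least $2|I|-u$ terms. Hence
\[
\rk(T_0)\le\rk(T/N)+|I|-(2|I|-u),
\]
which is the desired inequality.

\textit{Step 3: rewriting \eqref{eq:goal}.} Fix $Q$. Partition $I$ into
\[
S:=I\cap Q,\qquad Z':=Z\setminus Q,\qquad S':=I\setminus(Q\cup Z),
\]
and let $\beta$ be the number of new terms outside $Q$. Define $w_0,w_1,w_2$ by
\[
r_0(Q)+u=\tfrac45|S|+|Z'|+w_0,\qquad r_d(Q)=|S|-\mu_d(S)+w_d\quad(d=1,2).
\]
Since $S\subseteq Q$, we have $w_1,w_2\ge0$. The number $r_0(Q)+u$ is the dimension of a subspace of $X_0/C_0$ that contains $x_{0,i}$ for all $i\in S\cup Z$. So $w_0\ge0$ by \eqref{eq:Z}. By the symmetry of axes 1 and 2, assume $w_1\le w_2$.

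By \eqref{eq:sparse}, $r_1(Q)+r_2(Q)\ge\frac95|S|+w_1+w_2$. Also $|E\setminus Q|=|Z'|+|S'|+\beta$. Thus \eqref{eq:goal} follows once we show
\begin{equation}
\label{eq:goal2}
|S'|-\beta\le\tfrac35|S|+w_0+w_1+w_2.
\end{equation}

\textit{Step 4: proving \eqref{eq:goal2}.} Take the quotient of axis 0 by $N+C_0$, and of axis 2 by $C_2$. Take the quotient of axis 1 by $C_1$ together with all axis-1 factors of $Q$. This kills $T_0$ and the terms in $Q\cup Z$. The terms in $S'$ now sum to a tensor of rank at most $\beta$, and their axis-0 factors remain nonzero. Write $\nu_d$ for nullities in these quotients. Lemma \ref{lem:kruskal} gives $B\subseteq S'$ such that, with $\theta:=\nu_1(B)+\nu_2(B)$,
\[
|S'|-\beta\le\theta,\qquad|B|\le\nu_0(B)+\theta.
\]

In $X_0/C_0$, the span of $N$ and the factors of $B$ contains the factors of $B\cup Z$. Using \eqref{eq:Z} and the definition of $w_0$, we get
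\[
\nu_0(B)\le\mu_0(B\cup Z)+u-|Z|\le\tfrac15|B|+\tfrac45|S|+w_0.
\]
Consequently $|B|\le|S|+\frac54(w_0+\theta)$.

In $X_1/C_1$, the span of the factors of $Q\cup B$ contains the factors of $S\cup B$. So $\nu_1(B)\le\mu_1(S\cup B)+w_1$. We also have $\nu_2(B)=\mu_2(B)\le\mu_2(S\cup B)$. By \eqref{eq:sparse},
\[
\theta\le w_1+\tfrac15(|S|+|B|)\le w_1+\tfrac25|S|+\tfrac14(w_0+\theta).
\]
Therefore $\theta\le\frac8{15}|S|+\frac13w_0+\frac43w_1$. Since $w_1\le w_2$, this implies \eqref{eq:goal2}.
\end{proof}

\begin{remark}
Taking $N=0$ gives $\rk(T_0\oplus T_1)=\rk(T_0)+r$ for every $T_0$, provided $T_1$ has an $r$-term CPD with $\nu(S)\le|S|/5$ for all $S$. For example, this holds if $T_1$ has shape $n\times n\times n$, $n\le r\le15n/14$, and any $n$ factors on each axis are independent.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Take a minimal CPD of $T$, indexed by a set $K$. By conciseness, $\nu(K)=3\rk(T)-n_0-n_1-n_2$. Choose $K_0\subseteq K$ to maximize $5\nu(K_0)-|K_0|$. Comparing with the empty set gives $|K_0|\le5\nu(K_0)$.

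Let $T_0$ be the sum of the terms in $K_0$, let $C_d$ be the span of their axis-$d$ factors, and let $I=K\setminus K_0$. Minimality of the CPD gives $\rk(T_0)=|K_0|$. For $S\subseteq I$ we have $\mu_d(S)=\nu_d(K_0\cup S)-\nu_d(K_0)$, so \eqref{eq:sparse} follows from the choice of $K_0$. Lemma \ref{lem:relative} now gives the required subspace $C$, and
\[
\dim C\le|K_0|+5\mu_0(I)\le5\nu(K_0)+5\big(\nu(K)-\nu(K_0)\big)=5\nu(K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The case $k=n_0$ is trivial, so assume $k\ge10\Delta$. Let $e=R-n_0$, and note that $3e\le\Delta$. Let $L$ be the span of the axis-0 slices. Conciseness identifies $X_0$ with $L^*$, and then the slices of $T/H^\perp$ span $H$, for every subspace $H\subseteq L$.

Take $C$ from Theorem \ref{thm:sub}, and put $j=\ceil{\dim C/k}$. Lemma \ref{lem:greedy} gives $H$ with $H^\perp\cap C=0$ and $\exc(H)\le je$. Theorem \ref{thm:sub} then gives $\exc(L)\le\exc(H)\le je$. If $j\ge2$, we would have
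\[
\dim C\le5\big(\Delta+3(\exc(L)-e)\big)\le5\big(\Delta+3(j-1)e\big)\le5j\Delta\le(j-1)k,
\]
contradicting the definition of $j$. So $j\le1$, and $\rk(T)\le n_0+e=R$.
\end{proof}

For a cube at threshold $n+e$ with $e\ge1$, Theorem \ref{thm:exact} says that order $\min(n,30e)$ is exact. The linear dependence on $e$ is also necessary.

\begin{example}
Let $T$ be the direct sum of $e+1$ copies of the tensor with slices $\left[\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. It is a concise cube of side $n=2(e+1)$. Any $e$ slices along any axis have at most $2e$ nonzero entries, so $T$ passes orders $1,\dots,e$ at threshold $n+e$.

Let $U$ be the span of the $e+1$ axis-0 slices of rank 1. Every complement of $U$ in the slice space has dimension $e+1$. It also contains a block-diagonal matrix with blocks $\left[\begin{smallmatrix}*&1\\1&0\end{smallmatrix}\right]$, which has rank $2(e+1)$. By Lemma \ref{lem:basic}(b), $\rk(T)\ge n+e+1$.
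\end{example}

\subsection{Barriers}
Our results concern 3-dimensional tensors, and the pruning test before any search variables are assigned. We do not obtain a faster search algorithm from Theorem \ref{thm:exact}, because running the test directly enumerates about $|\F|^{k(n_0-k)}$ subspaces.

Two quantitative questions remain. First, we do not know whether the $\log^2$ factor lost by Theorem \ref{thm:gap} over a fixed finite field can be removed. Second, Problem \ref{prob:yang} allows arbitrary shapes, and we have not settled its restriction to cubes.

\begin{problem}
What is the least $k$ such that, for every $n$, passing orders $1,\dots,\min(k,n)$ along all axes at threshold $n+1$ implies that a concise $n\times n\times n$ tensor over $\F_2$ has rank at most $n+1$?
\end{problem}

By Yang's example and Theorem \ref{thm:exact}, the answer lies between 3 and 30.

\section{Conclusion}
The first-order test for rank $n_0$ does not extend to rank $n_0+1$ by raising the order. Over every field, there are tensors with side lengths $O(k)$ that pass all orders up to $k$ and still have larger rank. Over large fields, the error can match the bound obtained by splitting the slices into groups of $k$, up to a constant factor.

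The order needed for exactness is governed by the total slack $\Delta=\sum_d(R-n_d)$. Order $O(\Delta)$ always suffices for concise tensors, and order $\Omega(\Delta)$ is sometimes necessary. A test for rank $n_0+1$ that works for all shapes must therefore use more information than bounded-order rref-pruning provides.

\end{document}
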